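# A SQUARE-ROOT LAW FOR THE GAIN-ROBUST CAPACITY OF DEEP ATTENTION AND RELU NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how much of the power of depth remains when each head or neuron output carries an unknown gain in $[1-\delta,1+\delta]$, $\delta\le1/8$, while linear accumulation is exact. Without gains, $N$ heads or ReLUs can alternate $2^{\Omega(N)}$ times along a line. For residual stacks of $N$ single-source softmax heads over a fixed context of $n$ tokens, we prove that the largest number of gain-robust, unit-margin transitions, over all depths and widths, is

$$\exp\Theta\Big(\sqrt{N\log(1/\delta)\log n}\Big).$$

The law holds when $C\log(1/\delta)\log n\le N\le n$ and the coefficient bound lies between a single and a double exponential of this exponent. The upper bound follows from a structure theorem: coarse values of the small minors of the coefficient matrix determine every robust label. The same theorem changes two classical exponents for ReLU networks with $P$ weights, at fixed $\delta$ and with weights at most $\exp(e^{\sqrt P})$. Up to logarithmic factors, the maximal VC dimension falls from $P^2$ to $P^{3/2}$. The optimal uniform error for $s$-smooth functions of $d$ variables rises from $P^{-2s/d}$ to $P^{-3s/(2d)}$. Both new exponents are attained.

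## 1 INTRODUCTION

*At a fixed gain tolerance and moderate coefficient size, $N$ nonlinear units can read only about $\sqrt N$ bits of a real number, however they are arranged in depth.* We prove this for circuits with arbitrary skip connections and exact linear operations, and give constructions that reach the limit.

Anonymous (2027) introduced robust alternating capacity, the number of label changes along a query path that survive independent head gains. For one attention layer it is $\Theta(H\delta^{-1}\log(1/\delta))$. Oscillation counts matter most, however, for deep networks. Composition makes them exponential (Telgarsky, 2016). The same mechanism, used to extract bits from weights, yields quadratic VC dimension (Bartlett et al., 2019) and doubles the exponent of approximation (Yarotsky, 2018). We ask how much of this survives the gain box.

The usual constructions do not survive it, but that does not settle the question. A residual stream retains the input exactly, so later units can measure and correct the errors of earlier ones. An upper bound has to exclude every correction scheme, including schemes that share corrections among many errors.

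Put $D=\log(1/\delta)$. For $L$ layers of $H$ single-source heads and $n$ tokens, we prove

$$\log\mathcal C=\Theta\Big(\min\big\{LD,\ \sqrt{HLD\log n}\big\}\Big)$$

when $H\ge1/\delta$, $L\ge C\log n$, $HL\le n$, and the coefficient bound is in the range of Theorem 3. Below the crossover $LD=H\log n$, each layer contributes order $D$ bits regardless of head count. Above it, most heads are spent correcting earlier heads, and the exponent grows as a square root.

The upper bounds also apply to ReLU networks. At fixed $\delta$ they give the following comparison, where tildes hide logarithmic factors.

| Quantity | Exact units | Gain-robust units | Coefficient bound |
|---|---|---|---|
| Transitions, $N$ units | $\exp\Theta(N)$ | $\exp\widetilde\Theta(\sqrt N)$ | $e^{CN}$ to $\exp(e^{\sqrt N})$ |
| Transitions, width $H$, fixed depth $L$ | $\Omega(H^L)$ | $\widetilde O(H)$ | $H^{O(1)}$ |
| VC dimension, $P$ weights | $\Theta(P^2)$ | $\widetilde\Theta(P^{3/2})$ | $\exp(e^{\sqrt P})$ |
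| Uniform error on the $C^s$ ball | $\Theta(P^{-2s/d})$ | $\widetilde\Theta(P^{-3s/(2d)})$ | $\exp(e^{\sqrt P})$ |

Some coefficient bound is necessary. Section 6 shows that doubly exponential coefficients restore exponential capacity for ReLU circuits.

## 2 Residual Stacks and Robust Capacity

Throughout, $0<\delta\le1/8$, $B\ge4$, and $n\ge3$. The letters $c,C$ denote positive absolute constants unless stated otherwise.

We iterate the localized-source interface of Anonymous (2027). The $n$ tokens have fixed keys and values, and in each head one source token carries a value. The query state starts at $x^{(0)}=x_0+zx_1$, $z\in[0,1]$, and evolves by

$$x^{(\ell)}=x^{(\ell-1)}+\sum_{h\text{ in layer }\ell}t_h\,w_h(x^{(\ell-1)})\,v_h,\qquad w_h(x)=\Big(1+\sum_{j=1}^{n-1}e^{a_{hj}(x)}\Big)^{-1}.\tag{1}$$

The source-relative scores $a_{hj}$ and the final scalar readout are affine. Width is unrestricted. We call this a *source-head stack*.

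Each score in (1) is affine in $z$ and in the earlier outputs $t_hw_h$. This suggests a more general model. A *gain circuit* has $N$ units in $L$ nonempty layers and $M\ge\max\{N,2\}$ scores, related by

$$a=b+Wy,\qquad y_j=t_j\phi_j(a),\qquad f_t=a_M.\tag{2}$$

The layers and the functions $\phi_j$ form its *architecture*. The matrix $A=[\,b\mid W\,]$ is *admissible* if its entries lie in $[-B,B]$ and each score read by a unit involves only units in earlier layers. A gain vector $t$ then determines a *run* $(a,y)$.

We require two properties of each $\phi=\phi_j$.

- **(R1)** $|\phi(0)|\le1$ and $|\phi(a)-\phi(a')|\le M\|a-a'\|_\infty$.
- **(R2)** If $R\ge1$, $0\le\eta\le1/(4R)$, and $|a_i'-a_i|\le\eta|a_i|$ for all $i$, then $|\phi(a)-\phi(a')|\le4\eta R|\phi(a')|+Me^{-R}$.

Appendix A verifies them for ReLUs, source weights, and softmax heads with scalar values in $[0,1]$. These units may be mixed. A stack with $N$ heads is a gain circuit with $M=nN$, after padding with zero rows. Its $W$ is fixed and its $b(z)$ is affine.

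**Definition 1** (Robust labels)**.** *An admissible matrix has robust label $+1$ if $f_t\ge1$ for all $t\in[1-\delta,1+\delta]^N$, and robust label $-1$ if $f_t\le-1$ for all such $t$. A path has $K$ robust transitions if some $z_0<\dots<z_K$ have alternating robust labels.*

Fix $n,B,\delta$, and consider stacks that are admissible on all of $[0,1]$. Let $\mathcal C(N)$ be the largest $K$ with at most $N$ heads in total. Let $\mathcal C(H,L)$ be the largest $K$ with at most $L$ layers of at most $H$ heads.

Unlike the one-layer definition, ours uses a signed margin and a coefficient bound. A margin of $1/B$ can be rescaled to one by squaring $B$, which changes $\log\log B$ by a constant.

## 3 Small Minors Determine Robust Labels

Put

$$\Lambda=\min\Big\{LD,\ D+\sqrt{ND\log M}\Big\}+\log M+\log\log B.\tag{3}$$

**Theorem 2** (Structure of robust labels)**.** *There is a list of at most $e^{C\Lambda}$ tests of the form $\det A_{IJ}\ge\gamma$, with $|I|=|J|\le N$, depending only on $M,N,L,B,\delta$, with the following property. For any architecture satisfying (R1)–(R2), two admissible matrices that agree on all tests cannot have opposite robust labels.*

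*In particular, if $W$ is fixed and $b(z)$ is affine, there are at most $e^{C\Lambda}$ robust transitions.*

The last assertion follows because every minor is then affine in $z$, so each test changes at most once.

**A volume budget for cancellation.** Choose the gains at random and consider the matrix with entries $W_{ij}|y_j|/|a_i|$. A large entry means that score $i$ is much smaller than one of its terms. A large minor means that several independent cancellations occur together. We show that each unit increases the typical size of a minor by at most a factor $\delta^{-O(1)}$, even though its output adapts to all earlier gains. Hence some run has all minors of order $r$ below $T^r$, where $\log T$ is of order $ND/r$ plus logarithmic terms.

**Pivoting removes the cancellations.** For this run, fewer than $r$ pivots rewrite $a=b+Wy$ so that no term exceeds the variable it determines by more than $O(NT)$. The new coefficients are ratios of minors of order at most $r$. Any matrix with nearly the same small minors therefore has a solution close to this run, coordinate by coordinate. The remaining half of the gain box absorbs the difference.

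There are $M^{O(r)}$ such minors, and each is needed to relative accuracy about $1/T$. Balancing $r\log M$ against $ND/r$ gives the square root in (3). Appendix B contains the proof.

## 4 A Joint Law for Heads, Depth, and Context

**Theorem 3** (Square-root law)**.** *There is an absolute constant $C$ for which the following hold.*

*(i) Let $\Psi=\sqrt{ND\log n}$. If $CD\log n\le N\le n$ and $C\Psi\le\log B\le e^{\Psi}$, then*
$$\log\mathcal C(N)=\Theta(\Psi).$$

*(ii) Let $\Psi=\min\{LD,\sqrt{HLD\log n}\}$. If $H\ge1/\delta$, $L\ge C\log n$, $HL\le n$, and $C\Psi\le\log B\le e^{\Psi}$, then*
$$\log\mathcal C(H,L)=\Theta(\Psi).$$

*The implicit constants are absolute. The lower bounds are realized by finite causal scaled-dot-product attention with residual connections.*

**The context stores exact references.** To read $k$ bits of $z$, the construction subtracts the bits already found and thresholds the remainder. The subtracted number must eventually be accurate to $2^{-\Theta(k)}$, although every head that contributes to it has error $\delta$.

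We split this number into registers of about $\log n$ bits. Each possible value of a register has its own background token, whose score compares the register with that value exactly. One head can then shrink the register's error by a factor $\delta^{1/8}$. There are about $k/\log n$ registers, and each needs about $k/D$ corrections. The total of $k^2/(D\log n)$ heads matches Theorem 2, including its logarithmic factor. Appendix D gives the construction.

At fixed depth, a sharper estimate is available.

**Proposition 4** (Nearly linear capacity at fixed depth)**.** *Let a gain circuit have fixed $W$ and affine $b(z)$, admissible along the path. Its number of robust transitions satisfies*

$$K\le M\,(16R/\delta)^{L+2},\qquad R=2(L+1)\log(4M^2B).\tag{4}$$

*In particular, $\mathcal C(H,L)=O(H\log^{L+2}H)$ for fixed $L,n,\delta$ and $B=H^{O(1)}$.*

Under these restrictions, the linear head-count bound for one layer persists at every fixed depth, up to logarithms. The proof is in Appendix C.

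## 5 Gain Robustness Changes the VC and Approximation Exponents

Theorem 2 compares arbitrary matrices, so it also controls changes in the weights. A family *robustly shatters* a set of inputs if each labeling of the set is the robust labeling of some member. The largest size of such a set is the *robust VC dimension*. It is the VC dimension of a partial concept class in the sense of Alon et al. (2021).

**Theorem 5** (Robust VC dimension)**.** *Fix an architecture satisfying (R1)–(R2). Suppose that for each input $x$, the entries of $A(\theta,x)$ are polynomials of degree at most $p\ge1$ in $\theta\in\mathbb R^P$. Restricted to admissible matrices, this family has robust VC dimension $O(P(\Lambda+\log p))$.*

*In the regime of Theorem 3(i), a family of source-head stacks with $p=1$ attains the resulting order $P\sqrt{ND\log n}$.*

We next charge for all weights. A *ReLU network* is a directed acyclic graph with inputs in $[0,1]^d$. Each other node forms an affine combination of its predecessors. It either passes that value on exactly, or applies a ReLU followed by a gain. The output node is of the first kind.

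Let $\mathcal N_P$ consist of all such networks with at most $P$ weights and biases, each of magnitude at most $\exp(e^{\sqrt P})$. For the unit ball $\mathcal F_{s,d}$ of the Hölder space of order $s>0$ on $[0,1]^d$, define

$$\mathcal E(P)=\sup_{F\in\mathcal F_{s,d}}\ \inf_{f\in\mathcal N_P}\ \sup_{t,\,x}|f_t(x)-F(x)|.$$

**Theorem 6** (The exponent three halves)**.** *Fix $\delta,s,d$. With constants depending only on these, for all large $P$ the robust VC dimension of $\mathcal N_P$ lies between $P^{3/2}/\log^CP$ and $CP^{3/2}\sqrt{\log P}$, and*

$$c\,P^{-3s/(2d)}(\log P)^{-s/(2d)}\le\mathcal E(P)\le P^{-3s/(2d)}\log^CP.\tag{5}$$

*The constructions use weights of magnitude $P^{O(1)}$.*

A continuous choice of weights gives at best the exponent $s/d$ (DeVore et al., 1989). Exact bit extraction gives $2s/d$ (Yarotsky & Zhevnerchuk, 2020). Thus exactly half of the improvement in the exponent survives a fixed gain tolerance. Appendix E proves both theorems.

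## 6 Doubly Exponential Coefficients Restore Exponential Capacity

Let $\mathcal C^{\rm ReLU}(N)$ be the largest number of robust transitions of an admissible circuit with at most $N$ ReLU units along an affine path.

**Proposition 7** (ReLU capacity)**.** *If $N\ge CD$ and $\log B\ge CN$, then*

$$c\min\{N,\sqrt{ND}+\log\log B\}\le\log\mathcal C^{\rm ReLU}(N)\le C\min\{N,\sqrt{ND\log N}+\log\log B\}.$$

The term $\log\log B$ in (3) is therefore necessary. A relative error barely changes the exponent of a number, so a circuit with enough dynamic range can store information there. Appendix F gives the two constructions.

## 7 Related Work

**Head count and gain stability.** The gain box, alternating witnesses, and source interface are due to Anonymous (2027), who treats one layer without a coefficient bound. Our Lemma S1 extends that paper's gain-box overlap argument to many layers. Proposition 4 uses a signed version of its logarithmic potential. Rajaraman et al. (2026) prove a one-layer head hierarchy for exact Boolean computation.

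**Depth, bit extraction, and approximation.** Montúfar et al. (2014) and Telgarsky (2016) establish exponential growth of linear regions and oscillations with depth. Quadratic VC dimension goes back to Koiran & Sontag (1995). Bartlett et al. (2019) prove the tight order $PN$ for exact ReLU networks, building on Goldberg & Jerrum (1995) and the bit extraction of Bartlett et al. (1998). Theorem 5 replaces $N$ by roughly $\sqrt N$ for robust labels. Yarotsky & Zhevnerchuk (2020) raise the tradeoff between size and arithmetic precision, and Theorem 6 determines its exponent in the gain model. Our exact approximating network adapts their coding of Taylor coefficients.

**Noise and finite precision.** Maass & Orponen (1996) bound the power of analog systems whose bounded state is subject to noise. Here the residual state is exact. Hanin & Rolnick (2019) and Karner et al. (2022) bound the number of linear regions at random initialization and during perturbed training, whereas our bounds cover all admissible weights. Ou et al. (2024) and Soltanalian (2026) study when depth compensates for quantized weights or operations. Those errors are known to the designer, while gains are not. Daubechies et al. (2010) construct analog-to-digital encoders that tolerate imprecise components.

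**Numerical linear algebra.** Reinterpreting one computation as a perturbed run of another is backward error analysis (Wilkinson, 1963). Demmel et al. (2005) study which polynomials can be evaluated accurately under adversarial relative errors. Our pivot rule is a penalized form of the maximal-volume principle (Goreinov & Tyrtyshnikov, 2001). Our correction steps are instances of feedforward error correction (Black, 1928) and iterative refinement.

## 8 Conclusion

With exact accumulation and moderate coefficients, gain robustness reduces the number of bits that $N$ units can read to about $\sqrt N$. This gives matching logarithmic capacity laws for source-head stacks in the stated regimes. It also gives the exponent $3/2$ for VC dimension and approximation.

A factor $\sqrt{\log N}$ in log-capacity remains open for ReLU circuits and for bounded context. The results do not cover normalization layers, keys that move with the query, or heads whose independent output channels share a single gain.

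### REPRODUCIBILITY STATEMENT

Section 2 specifies the model, and Appendices A–F contain the proofs. The two external results used, Warren's sign-pattern bound and Yarotsky's multiplication network, are stated in Appendix E.

## A Regular Units and Finite Attention Realization

**Verifying (R1) and (R2).** For a ReLU, (R1) is immediate. The perturbation in (R2) preserves signs, so $|a_+-a'_+|\le\eta a_+\le\frac43\eta a'_+$.

For a source weight, write $\phi=1/Q$ with $Q=1+\sum_{i<n}e^{a_i}$. Its gradient has $\ell_1$ norm at most $1/4$, which gives (R1). If some $a_i>2R$, then both $\phi(a)$ and $\phi(a')$ lie in $[0,e^{-R}]$. Otherwise, a term with $a_i<-2R$ changes by at most $e^{-R}$. A term with $|a_i|\le2R$ changes by at most $(e^{2\eta R}-1)e^{a_i}\le4\eta Re^{a_i}$. Dividing $|Q-Q'|$ by $QQ'$ gives, in either case,

$$|\phi(a)-\phi(a')|\le4\eta R\,\phi(a')+(n-1)e^{-R}.$$

A head with scalar values in $[0,1]$ is a nonnegative combination of $n$ source weights. Give each weight its own $n-1$ relative scores and add the inequalities. This proves (R1)–(R2) for such a head.

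**Realizing a circuit of source weights.** Suppose $b(z)$ is affine and each unit is a source weight with $n-1$ scores. We extend the coordinate construction of Anonymous (2027).

Give every token an identity coordinate. Give the source a payload coordinate equal to one, and give the final query token a coordinate equal to $z$. Reserve one further coordinate for each head. Query maps read $(1,z,y)$. Keys depend only on token identity: the source key is zero, and the other $n-1$ keys are the coefficient vectors of the required scores, times the square root of the head dimension. Each value map reads the payload, and each head writes to its reserved coordinate.

Keys and values read only coordinates that are never written. The query position therefore follows (2) for every gain vector. A head needing fewer than $n-1$ exponentials can split one into equal copies, which changes an intercept by at most $\log n$.

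## B Proof of the Structure Theorem

Order the units by layer, and set

$$G=(4M^2B)^{L+1},\qquad\tau=G^{-2},\qquad R=\log(1/\tau),\qquad\eta=\frac{\delta}{32R}.$$

Note that $\log R=O(\log M+\log\log B)$. A *half-box run* has all gains in $[1-\delta/2,1+\delta/2]$.

Two estimates follow from (R1). First, $1+\sum|y_j|$, summed over the layers computed so far, grows by a factor at most $1+2M+2M^2B\le4M^2B$ per layer. Thus all outputs, scores, and partial sums of scores are at most $G$ in magnitude.

Second, add an error of size at most $e$ to each unit output, keeping the gains fixed. The total deviation $E_\ell$ of the outputs through layer $\ell$ satisfies $E_\ell\le(1+2M^2B)E_{\ell-1}+Me$. The readout therefore changes by at most $Ge$.

**Lemma S1** (Absorbing a relative perturbation)**.** *Let $(a,y)$ be a half-box run of $A$, and let $A'$ be admissible. Suppose $a'=b'+W'y'$ and*

$$|y_j'-y_j|\le\eta|y_j|,\qquad|a_i'-a_i|\le\eta(2|a_i|+\tau)\tag{6}$$

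*for all $i,j$. Then $A$ and $A'$ do not have opposite robust labels.*

*Proof.* Choose $a''$ with $|a_i''-a_i|\le2\eta|a_i|$ and $\|a''-a'\|_\infty\le\tau$. By (R2), $\phi_j(a)$ is within $M\tau$ of $g_j\phi_j(a'')$ for some $|g_j-1|\le\delta/4$. By (R1), $\phi_j(a'')$ is within $M\tau$ of $\phi_j(a')$. Write $y_j'=h_jy_j$ with $|h_j-1|\le\delta/32$. Then

$$y_j'=t_j'\phi_j(a')+e_j,\qquad t_j'=h_jt_jg_j\in[1-\delta,1+\delta],\qquad|e_j|\le3M\tau.$$

The exact run of $A'$ with gains $t'$ has readout within $3M\tau G<1/4$ of $a_M'$. If $A$ has a robust label, then $|a_M|\ge1$, so $a_M'$ has the same sign and magnitude above $1/2$. Hence $A'$ cannot have the opposite label. □

**Lemma S2** (Volume budget)**.** *Let $y_j=t_jp_j$ for $1\le j\le N$, where $p_j$ is $\mathcal F_{j-1}$-measurable for a filtration $(\mathcal F_j)$. Suppose $t_j$ is $\mathcal F_j$-measurable and, given $\mathcal F_{j-1}$, uniform on $[1-\delta/5,1+\delta/5]$. Fix $1\le r\le N$, $x_0\in\mathbb R^r$, and $V\in\mathbb R^{r\times N}$. For every $\lambda>0$,*

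$$\Pr\Big[\|x_0+Vy\|_\infty\le1\ \text{ and }\ \max_{|J|=r}|\det V_J|\prod_{j\in J}|y_j|\ge\lambda\Big]\le\delta^{-6N}\lambda^{-1/2}.\tag{7}$$

*Proof.* Delete the zero columns of $V$. If fewer than $r$ remain, the event is empty, so we may assume every column $v_j$ is nonzero. For $m\in\mathbb Z_{\ge0}^N$, define deterministic matrices backward in time:

$$\Sigma_N=I_r,\qquad\ell_j=(v_j^\top\Sigma_j^{-1}v_j)^{-1/2},\qquad\Sigma_{j-1}=\Sigma_j+4^{m_j}\ell_j^2\,v_jv_j^\top.$$

The number $\ell_j$ depends only on $m_{j+1},\dots,m_N$. Each outcome therefore has a unique *type* $m$, in which $m_j$ is the least nonnegative integer with $|y_j|\le2^{m_j}\ell_j$. Write $|m|=\sum_jm_j$. For an outcome of type $m$, we have $\Sigma_0\succeq\sum_jy_j^2v_jv_j^\top$. The Cauchy–Binet formula gives

$$\max_J(\det V_J)^2\prod_{j\in J}y_j^2\le\det\Sigma_0=\prod_j(1+4^{m_j})\le2^N4^{|m|}.$$

Thus the event in (7) requires $2^{|m|}\ge\lambda2^{-N/2}$.

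Now fix $m$. Put $x_j=x_0+\sum_{l\le j}y_lv_l$ and $q_j=x_j^\top\Sigma_j^{-1}x_j$. In the inner product defined by $\Sigma_j^{-1}$, write $x_{j-1}=x^\perp-c_jv_j$ with $x^\perp$ orthogonal to $v_j$. Set $u_j=(y_j-c_j)/\ell_j$. Since $m$ is fixed, $c_j$ is $\mathcal F_{j-1}$-measurable. The vector $\ell_jv_j$ has unit length in this inner product, so

$$q_j=\|x^\perp\|^2+u_j^2,\qquad q_{j-1}=\|x^\perp\|^2+\frac{(c_j/\ell_j)^2}{1+4^{m_j}}.$$

On type $m$ we have $|c_j|/\ell_j\le2^{m_j}+|u_j|$. Therefore

$$q_{j-1}-q_j\le2+\frac{2u_j^2}{1+4^{m_j}}-u_j^2\le2-\tfrac35u_j^2\,\mathbf 1\{m_j\ge1\}.$$

If also $\|x_N\|_\infty\le1$, then $q_N\le N$. Summing and using $q_0\ge0$ gives $\sum_{m_j\ge1}u_j^2\le5N$. Moreover, $m_j\ge1$ forces $|y_j|>2^{m_j-1}\ell_j$. The indicator of type $m$ together with $\|x_N\|_\infty\le1$ is thus at most

$$e^{5N}\prod_{j:\,m_j\ge1}e^{-u_j^2}\,\mathbf 1\{|p_j|\ge2^{m_j-2}\ell_j\}.$$

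The $j$th factor is $\mathcal F_j$-measurable. When its indicator is one, $u_j$ has conditional density at most $10\cdot2^{-m_j}/\delta$ given $\mathcal F_{j-1}$. The factor's conditional expectation is therefore at most $18\cdot2^{-m_j}/\delta$. By successive conditioning, this type contributes probability at most $(18e^5/\delta)^N2^{-|m|}$.

For the relevant types, $2^{-|m|}\le2^{N/4}\lambda^{-1/2}2^{-|m|/2}$. Summing over $m$ bounds (7) by

$$\lambda^{-1/2}\left(\frac{18e^5\,2^{1/4}}{(1-2^{-1/2})\,\delta}\right)^N.$$

The numerical constant is below $8^5\le\delta^{-5}$. □

For a run, let $s_i$ be the least number in $\{\tau,2\tau,4\tau,\dots\}$ that is at least $|a_i|$. It has at most $3R$ possible values, and $s_i\le2|a_i|+\tau$. Put

$$\widehat W_{ij}=W_{ij}|y_j|/s_i.$$

Call a half-box run *$(r,T)$-flat* if all minors of $\widehat W$ of order $r$ have magnitude less than $T^r$.

**Lemma S3** (Flat runs exist)**.** *Every admissible matrix has an $(r,T)$-flat run in each of these cases:*

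*(a) $1\le r\le N$ and $T=(6MR)^2\delta^{-12N/r}$;*

*(b) $r=1$ and $T=40M^2(6MR)^2\delta^{-12L-1}$.*

*Proof.* For (a), take independent gains uniform on $[1-\delta/5,1+\delta/5]$. Fix a set $I$ of $r$ rows and candidate values of their scales. Divide these rows by their scales and apply Lemma S2 with $\lambda=T^r$. A union bound over rows and scales gives failure probability at most

$$(3MR)^r\delta^{-6N}T^{-r/2}=2^{-r}<1.$$

For (b), give unit $j$ in layer $\ell$ the gain $\xi_\ell\zeta_j$, with all factors independent and uniform on the same interval. These gains lie in the half box. Layer $\ell$ contributes

$$Y_{i\ell}=\xi_\ell\sum_{j\text{ in layer }\ell}W_{ij}\zeta_j\phi_j(a)$$

to score $i$. Condition on all $\zeta_j$ and apply Lemma S2 to these $L$ increments, with $r=1$ and $\lambda=(6MR)^2\delta^{-12L}$. By a union bound over rows and scales, with probability at least $1/2$ we have $|Y_{i\ell}|<\lambda s_i$ for all $i,\ell$.

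Let $\mu_{i\ell}$ be the maximum of $|W_{ij}\phi_j(a)|$ over layer $\ell$. It is determined by earlier layers. Using only the randomness of $\zeta_j$ at a maximizing index gives

$$\Pr\big[\,|Y_{i\ell}|<2\gamma\xi_\ell\mu_{i\ell}\,\big]\le10\gamma/\delta.$$

With $\gamma=\delta/(40M^2)$, these events have total probability at most $1/4$. Outside both failure events, $|W_{ij}y_j|\le2\xi_\ell\mu_{i\ell}\le|Y_{i\ell}|/\gamma<Ts_i$. □

**Lemma S4** (Transferring a flat run)**.** *Suppose $A$ has an $(r,T)$-flat run with $T\ge1$. Put $\varepsilon=\eta/(22NT)$ and $\tau_1=G^{-3r}$. Suppose corresponding minors $\mu,\mu'$ of $A,A'$ of order at most $r$ satisfy*

$$|\mu'-\mu|\le\varepsilon(|\mu|+\tau_1).\tag{8}$$

*Then there is a solution of $a'=b'+W'y'$ satisfying (6).*

*Proof.* Choose $I,J$ with $|I|=|J|=k\le r$ to maximize $|\det\widehat W_{IJ}|/T^k$. The empty minor equals one, so flatness forces $k\le r-1$.

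Write the linear system as $E\omega=0$, with $E=[\,b\mid W\mid-I_M\,]$ and $\omega=(1,y,a)$. Call the $M$ variables $y_j$ $(j\in J)$ and $a_i$ $(i\notin I)$ *basic*. Their columns have determinant $\Delta=\pm\det W_{IJ}\ne0$. By Cramer's rule, each basic variable satisfies

$$\omega_e=\sum_{f\text{ nonbasic}}c_{ef}\,\omega_f,\qquad c_{ef}=-\Delta_{ef}/\Delta,\tag{9}$$

where $\Delta_{ef}$ is obtained by replacing column $e$ with column $f$. Up to sign, $\Delta_{ef}$ is a minor of $A$ of order at most $k+1\le r$. The sum has $N+1$ terms, one of which is the constant.

Give $y_j$ the scale $|y_j|$ and $a_i$ the scale $s_i$, and denote scales by $\sigma$. Then

$$|\det\widehat W_{IJ}|=|\Delta|\prod_{e\text{ basic}}\sigma_e\Big/\prod_{i=1}^Ms_i.$$

Exchanging $e$ with a nonconstant $f$ multiplies this quantity by $|c_{ef}|\sigma_f/\sigma_e$ and raises $k$ by at most one. Maximality gives $|c_{ef}\omega_f|\le T\sigma_e$. By (9), the constant term is then at most $(1+NT)\sigma_e$. Hence

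$$\sum_f|c_{ef}\omega_f|\le3NT\sigma_e.\tag{10}$$

Maximality also gives $|\Delta|\prod_{j\in J}|y_j|\ge\tau^k$. Since $|y_j|\le G$, it follows that $|\Delta|\ge\tau_1$, and that $|\Delta|\sigma_e\ge\tau^{k+1}G^{-k}\ge G\tau_1$ for every basic $e$.

By (8), $|\Delta'-\Delta|\le2\varepsilon|\Delta|\le|\Delta|/2$. We can therefore keep all nonbasic values and solve the primed system for the basic ones. Applying (8) to numerator and denominator, and using $|\omega_f|\le G$, gives

$$|c'_{ef}-c_{ef}|\,|\omega_f|\le\Big(6\varepsilon|c_{ef}|+\frac{2\varepsilon\tau_1}{|\Delta|}\Big)|\omega_f|\le6\varepsilon|c_{ef}\omega_f|+2\varepsilon\sigma_e.$$

Summing and using (10) yields $|\omega_e'-\omega_e|\le22\varepsilon NT\sigma_e=\eta\sigma_e$. This implies (6). □

**Counting the tests.** For $\rho>0$ let $\psi_\rho(u)=\operatorname{sgn}(u)\log(1+|u|/\rho)$. Its derivative at $w$ is at least $1/(\rho+|u|+|w-u|)$, so

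$$|\psi_\rho(u')-\psi_\rho(u)|\ge\log\Big(1+\frac{|u'-u|}{|u|+\rho}\Big).\tag{11}$$

A minor $\mu$ of order at most $r$ has $|\mu|\le(rB)^r\le G^r$, and hence $|\psi_{\tau_1}(\mu)|\le3rR$. Test $\mu\ge\psi_{\tau_1}^{-1}(l\varepsilon/2)$ for all integers $|l|\le6rR/\varepsilon+1$. If $\mu$ and $\mu'$ agree on these tests, their images differ by at most $\varepsilon/2$, and (11) gives (8). Lemmas S3, S4, and S1 then exclude opposite robust labels.

There are at most $(4M^2)^r$ minors to test. The logarithm of the number of tests is therefore

$$O(r\log M+\log T+\log R+D).$$

Use Lemma S3(a) with $r=\min\{N,\lceil\sqrt{ND/\log M}\rceil\}$, or Lemma S3(b), whichever gives fewer tests. The result is $O(\Lambda)$, which proves Theorem 2. □

## C Proof of the Fixed-Depth Bound

Keep the notation of Appendix B. Give all units in layer $\ell$ a common gain $\xi_\ell$, independent across layers and uniform on $[1-\delta/2,1+\delta/2]$. The partial sums of score $i$ satisfy $x_0=b_i$ and $x_\ell=x_{\ell-1}+\xi_\ell p_\ell$, where $p_\ell$ is determined by earlier gains.

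Put $\nu(u)=1/(|u|+\tau)$. If $|p_\ell|\le(|x_{\ell-1}|+\tau)/4$, then $\nu(x_\ell)\le2\nu(x_{\ell-1})$. Otherwise $x_\ell$ has conditional density at most $4\nu(x_{\ell-1})/\delta$, and $\int_{-G}^G\nu\le4R$. Iterating over layers gives

$$\mathbb E\,\nu(a_i)\le(16R/\delta)^L\,\nu(b_i).$$

Let $b,b'$ belong to consecutive witnesses. Apply Lemma S1 with $y'=y$. Since the labels are opposite, every half-box run has $\sum_i|b_i'-b_i|\,\nu(a_i)>\eta$. Taking expectations,

$$\sum_i|b_i'-b_i|\,\nu(b_i)\ge\kappa:=\eta\,(\delta/(16R))^L.$$

By (11), each transition contributes at least $\log(1+\kappa)\ge\kappa/2$ to the combined variation of the functions $\psi_\tau(b_i(z))$. These functions are monotone, and each has variation at most $2\log(1+B/\tau)\le4R$. Thus $K\le8MR/\kappa$, which implies (4). □

## D The Matching Attention Construction

**Lemma S5** (Robust digit extraction)**.** *Let $k\ge1$, and let $q$ be even with $2\le q\le\min\{1/\delta,n-1\}$. There is a source-head stack with $q^k-1$ robust transitions, depth $O(k)$, and*

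$$O\Big(kq+\frac{(k\log q)^2}{D\log n}\Big)\text{ heads},\qquad\log B=O(k\log q+D+\log\log n).$$

*Proof.* Put $\beta=8q$ and $\Gamma=C_0(2\beta)^{2k}/\delta$, with $C_0$ a large absolute constant. The witnesses are

$$z=\sum_{i=1}^kd_i\beta^{-i},\qquad d_i\in\{0,\dots,q-1\}.$$

Split the positions into consecutive blocks of length $g=\lfloor\log(n-1)/\log q\rfloor$, the last possibly shorter. Each block has a *register*, which is an affine function of head outputs and is initially zero. Its *target* is the sum of $d_l\beta^{-l}$ over the decoded positions in its block. We maintain the following invariant for all gains: before round $i$, the absolute register errors sum to at most $\beta^{-i}/8$.

**Reading a digit.** Let $X_i$ be $\beta^i$ times the difference between $z$ and the sum of the registers. The digits after $d_i$ contribute at most $\beta^{-i}/8$ to $z$, so $|X_i-d_i|\le1/4$. Round $i$ uses the $q$ heads

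$$\chi_{i,d}=\frac{t_{i,d}}{1+e^{\Gamma(X_i-d-1/2)}+e^{\Gamma(d-1/2-X_i)}},\qquad0\le d<q.$$

They satisfy $\chi_{i,d_i}\ge3/4$, and $0\le\chi_{i,d}\le2e^{-\Gamma/4}$ for $d\ne d_i$. One register's target now increases by $d_i\beta^{-i}$. We say that this register is *reset*, with error bound $q\beta^{-i}$.

**Correcting a register.** Suppose register $u$ has target $u^*$ and error bound $\varepsilon\in[(2\beta)^{-2k},1]$. Its decoded digits have at most $q^g\le n-1$ possible assignments $\mathbf e$. Let $u^*(\mathbf e)$ be the corresponding target. Use one head with background scores

$$a_{\mathbf e}=\frac{2\alpha}{\varepsilon}\big(u-u^*(\mathbf e)\big)-\Gamma\sum_l\sum_{d\ne e_l}\chi_{l,d},\qquad\alpha=2\delta^{1/3}\le1,$$

where $l$ ranges over the decoded positions of the block.

For the true assignment, the subtracted penalty is at most $2kq\Gamma e^{-\Gamma/4}$. Every other score is at most $4/\varepsilon-3\Gamma/4\le-\Gamma/2$. Put $v=(u-u^*)/\varepsilon\in[-1,1]$. Since $kq$ and $q^k$ are at most $\Gamma$, the source weight $w$ satisfies

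$$\Big|w-\frac{1-\tanh(\alpha v)}2\Big|\le2\Gamma^2e^{-\Gamma/4}+\Gamma e^{-\Gamma/2}\le\frac\delta2.$$

Replace $u$ by $u+(\varepsilon/\alpha)(2tw-1)$. The new error, divided by $\varepsilon$, is at most

$$\Big|v-\frac{\tanh(\alpha v)}\alpha\Big|+\frac{3\delta}\alpha\le\frac{\alpha^2}3+\frac{3\delta}\alpha<3\delta^{2/3}\le\delta^{1/8}.$$

**The schedule.** Put $\kappa=16\log(2\beta)/D$. Then $\kappa=O(\log q/D)=O(1)$. Arrange that before round $i$, a register last reset in round $l<i$ has received $\lceil\kappa(i-l)\rceil$ corrections since that reset. Its error is then at most

$$q\beta^{-l}(2\beta)^{-2(i-l)}\le\beta^{-i}\,2^{-(i-l)}/8.$$

Different registers have different $l$, and registers not yet reset are exact. This proves the invariant. The error bounds do not depend on the input or the gains, and each bound supplied to a correction head lies in $[(2\beta)^{-2k},1]$.

Registers are corrected in parallel, with at most $\lceil\kappa\rceil$ layers between rounds. The number of heads is at most

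$$kq+k\lceil\kappa\rceil+\lceil k/g\rceil\lceil\kappa k\rceil,$$

which has the stated order. All coefficients are at most $\Gamma^{O(1)}+\log n$.

Finally, the readout $2\sum_d(-1)^d\chi_{k,d}$ has robust label $(-1)^{d_k}$. Since $q$ is even, these labels alternate along the $q^k$ ordered witnesses. Appendix A supplies the attention matrices. □

Taking $q=2$ and $\delta=e^{-N}$ in this lemma also shows that $N$ exact heads can make $2^{\Omega(N)}$ transitions.

**Proof of Theorem 3.** In both regimes $M\le n^2$, and $D+\log n+\log\log B=O(\Psi)$. Theorem 2 gives the upper bounds.

For (i), apply Lemma S5 with $q=2$ and $k=\lfloor c\Psi\rfloor$. Since $\Psi\le N$, it uses $O(cN+c^2N)$ heads, which is at most $N$ for small $c$.

For (ii), take $q=2\lfloor1/(2\delta)\rfloor\le H$ and $k=\lfloor c\Psi/D\rfloor$, so that $\log q=\Theta(D)$. Split each layer into layers of at most $H$ heads. The resulting depth is

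$$O\Big(k+\frac{kq}H+\frac{k^2D}{H\log n}\Big)=O(cL+c^2L),$$

which is at most $L$ for small $c$.

We have $\Psi\ge\sqrt C$ in (i) and $\Psi/D\ge\sqrt L$ in (ii). A large $C$ therefore ensures $k\ge2$ and the required coefficient bound. In both cases $\log(q^k-1)=\Omega(\Psi)$. □

## E Proofs of the VC and Approximation Bounds

We use two published results.

- For $u\ge P$, any $u$ real polynomials of degree at most $\Delta$ in $P$ variables have at most $2(2eu\Delta/P)^P$ positivity patterns (Warren, 1968, in the form given by Bartlett et al., 2019).
- On a fixed bounded square, the product $xy$ is approximated within $\varepsilon$ by an exact ReLU network with $O(\log(1/\varepsilon))$ bounded weights (Yarotsky, 2017, Proposition 3 and its construction).

**Proof of Theorem 5.** Suppose $m\ge P$ inputs are robustly shattered. At these inputs, the tests of Theorem 2 are at most $me^{C\Lambda}$ polynomial inequalities in $\theta$, of degree at most $Np$. Parameters giving different robust labelings must differ on a test. Hence

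$$2^m\le2\big(2e\,m\,e^{C\Lambda}Np/P\big)^P,\tag{12}$$

which gives $m=O(P(\Lambda+\log p))$.

For the lower bound, use Lemma S5 with $q=2$ and $k=\lfloor c\sqrt{ND\log n}\rfloor$. On input $(j,i)\in[P]\times[k]$, encoded by two one-hot vectors, set $z=\theta_j$. Add the $k$ heads

$$y_l=t_l\Big/\Big(1+e^{\Gamma(3/2-\chi_{l,1}-\mathbf 1\{l=i\})}\Big).$$

Here $y_l\ge3/4$ if $l=i$ and $d_l=1$, and $y_l\le2e^{-\Gamma/4}$ otherwise. The readout $4\sum_ly_l-2$ therefore reports digit $i$ of $\theta_j$ robustly. Choosing each $\theta_j$ among the witnesses shatters all $Pk$ inputs. □

**The limits in Theorem 6.** Eliminate the exact linear nodes of a network in $\mathcal N_P$. This gives a gain circuit with $N\le P$, $M\le P+1$, and $\log\log B=O(\sqrt P)$. Its entries have degree at most $P$ in the weights. Thus $\Lambda=O(\sqrt{P\log P})$. There are $P^{O(P)}$ graphs, and multiplying the right side of (12) by this number gives $m=O(P^{3/2}\sqrt{\log P})$.

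Take a grid of $g^d$ points, with $g^d$ a sufficiently large constant multiple of this bound. Disjoint rescaled smooth bumps give functions in $\mathcal F_{s,d}$ with arbitrary values $\pm c_0g^{-s}$ on the grid. If $\mathcal E(P)<c_0g^{-s}/2$, then multiplying their approximants by $2g^s/c_0$ robustly shatters the grid within $\mathcal N_{P+2}$. This is impossible, which proves the left side of (5).

**Stabilizing a ReLU.** Given a score $a$, set

$$u_0=0,\qquad u_{i+1}=u_i+\frac{t_i}{1+\delta}\,(a-u_i)_+.\tag{13}$$

If $a\le0$, every $u_i$ is zero. If $a>0$, each step multiplies $a-u_i$ by a number in $[0,2\delta]$. Thus $O(1+\log(1/\xi)/D)$ steps, each with $O(1)$ weights, implement a ReLU with effective gain in $[1-\xi,1]$.

Consider a network with $U$ nodes and weights at most $B_0\ge1$. Induction over nodes bounds all values by $(2UB_0)^U$, and bounds the output error caused by such gains by $\xi(2UB_0)^{2U}$.

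Call an exact network *$m$-compact* if it has $\widetilde O(m)$ nodes and $\widetilde O(m^2)$ weights, all of magnitude $m^{O(1)}$. Replace each of its ReLUs by $\widetilde O(m)$ steps of (13). The result still has $\widetilde O(m^2)$ weights, and its output is within $2^{-m}$ of the original for all gains. It therefore suffices to build $m$-compact exact networks and take $m=\sqrt P/\log^{O(1)}P$.

**A table of $m^3$ bits.** Let bits $\beta_{ijl}$ be indexed by $\iota=m^2i+mj+l$, with $0\le i,j,l<m$. Put $\operatorname{clip}(u)=u_+-(u-1)_+$. For integer $\iota$, we have $i=\sum_{v=1}^{m-1}\operatorname{clip}(\iota-vm^2+1)$, and $j,l$ are obtained similarly. Hat functions give the indicators $e_v(i)=\mathbf 1\{v=i\}$ with $O(m)$ nodes.

Store the weights $c_{ij}=\sum_l2\beta_{ijl}3^{-l-1}\in[0,1)$, and compute

$$u_0=\sum_{j'}\Big(\sum_{i'}c_{i'j'}e_{i'}(i)+e_{j'}(j)-1\Big)_+=c_{ij},$$

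$$b_v=\operatorname{clip}(3u_v-1),\qquad u_{v+1}=3u_v-2b_v\qquad(0\le v<m).$$

Then $\sum_v(b_v+e_v(l)-1)_+=\beta_{ijl}$. This network is $m$-compact. With input $\iota/m^3$ and output $4\beta_{ijl}-2$, its stabilized version robustly shatters $m^3$ points. This proves the VC lower bound.

**Uniform approximation.** Choose a power of two $g=\Theta(m^{3/d})$ with $(2g)^d\le m^3$, and put $\gamma=1/(4(d+1))$. For each shift $\nu\in\{0,\dots,d\}$, let $u_i=gx_i+\nu/(d+1)$.

Binary search with ramps of width $\gamma$ computes $\lfloor u_i\rfloor$ using $O(\log m)$ nodes, whenever $\operatorname{dist}(u_i,\mathbb Z)\ge\gamma$. An iterated tent map computes this distance exactly using $O(\log m)$ nodes. Set

$$\pi_\nu=\sum_{i=1}^d\big(2-\operatorname{dist}(u_i,\mathbb Z)/\gamma\big)_+.$$

If any computed floor is wrong, then $\pi_\nu\ge1$. Each coordinate contributes positively for at most one shift, so some shift has $\pi_\nu=0$.

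For each cell meeting the cube, take a Taylor polynomial of $F$ with error $O(g^{-s})$ on that cell. Its monomial coefficients are bounded in terms of $s,d$. Store $O(\log m)$ bits of each coefficient, using $O(\log m)$ tables indexed by the cell. Evaluate the retrieved polynomial within $O(g^{-s})$ by approximate multiplication, and clip the result to $[-1,1]$. Call it $F_\nu$.

Output $\max_\nu(F_\nu-2\pi_\nu)$. A candidate with a correct index is at most $F+O(g^{-s})$. A candidate with an incorrect index is at most $-1\le F$. A shift with zero penalty gives a candidate within $O(g^{-s})$ of $F$. The network is $m$-compact and has uniform error $O(m^{-3s/d})$, which proves the right side of (5). □

## F Proof of the ReLU Capacity Bounds

At unit gains, the output has at most $2^N$ affine pieces along the path. Together with Theorem 2 for $M=N+1$, this gives the upper bound in Proposition 7.

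**Reading digits.** The $k$-fold iterate of $u\mapsto2u-4(u-1/2)_+$ alternates between zero and one at the points $i/2^k$. Implement each ReLU by (13) with $\xi=2^{-k-4}$. While the error is at most $1/2$, it obeys $E_{i+1}\le2E_i+4\xi$, so the final error is at most $1/4$. The readout $4u-2$ has $2^k$ robust transitions. The circuit uses $O(k+k^2/D)$ units and coefficients $2^{O(k)}$. Take $k=\lfloor c\sqrt{ND}\rfloor$.

**Reading the exponent.** Put $Q=4^{k+2}$ and use the witnesses $z=Q^{-m}$, $0\le m<2^k$. Start with $x=z$. For $i=k-1,\dots,0$, set $\theta_i=Q^{1/2-2^i}$ and compute

$$p=t\,(x-\theta_i)_+,\qquad x\leftarrow p+t'Q^{2^i}(x-4p)_+.$$

We claim that before step $i$, the state is within a factor $2^{k-1-i}$ of $Q^{-(m\bmod2^{i+1})}$. If bit $i$ of $m$ is zero, then $x\ge4\theta_i$, so $p\in[x/2,2x]$ and the second term vanishes. If the bit is one, then $x\le\theta_i/4$, so $p=0$ and $x$ is multiplied by $t'Q^{2^i}$. Either case preserves the claim.

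At the last step, $p\ge2^{-k}$ for even $m$ and $p=0$ for odd $m$. The readout $2^{k+1}p-1$ has $2^k-1$ robust transitions, using $2k$ units and coefficients at most $\exp O(k2^k)$. Take $k=\lfloor c\min\{N,\log\log B\}\rfloor$. The better of the two constructions gives the lower bound. □
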